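# A Tight Lower Bound on Gradient Heterogeneity in LQR Meta-Policy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the Linear Quadratic Regulator (LQR) policy gradients of several realizations of an uncertain discrete-time system must differ. The realizations are controllable, lie in a fixed compact set, share positive definite cost matrices, have positive definite initial second moments, and admit a common policy of bounded cost. Let $\varepsilon$ be the spread of their dynamics up to sign and $\eta$ the spread of their initial second moments. We prove that, for large $J$, the largest gradient gap over policies of cost at most $J$ has exact order $J^2\min\{1,\eta+\varepsilon J\}$. The lower bound holds for every such family, with constants independent of its size, and extends to all derivatives of the cost. Consequently, the uniform heterogeneity bound behind the Moreau Envelope meta-policy analysis of Aravind, Toghani, and Uribe holds only when all realizations have the same cost function. We also determine how far that assumption, and the stability guarantee derived from it, can be relaxed.

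## I. Introduction

A controller trained on several realizations of an uncertain system combines information from all of them. Analyses of such training usually require the realizations to produce similar policy gradients. The size of the gradient gap then enters both the convergence bound and the stability argument.

Aravind, Toghani, and Uribe [1] combine policy gradient for LQR [2] with Moreau Envelope personalization [3]. Their algorithm, MEMLQR, alternates local proximal steps with averaging at a server. They assume that the variance of the gradients across realizations is at most $\sigma^2$ on the common stabilizing set. From this they derive that local policies stabilize every realization, and they obtain a stationarity bound with a term proportional to $\sigma^2$. They motivate the assumption by the boundedness of the uncertainty in the system matrices.

Earlier work bounds the gradient gap from above. Wang et al. [4] bound it by the parameter spread times a polynomial in the cost and other closed-loop quantities, and Toso et al. [5] allow different tasks. Stamouli et al. [6] show that these bounds can be very conservative and replace them with bisimulation-based measures. Global convergence under small parameter spread is proved in [7], [8]. On the negative side, [4] gives particular pairs of systems with no common stabilizer, and uniform gradient bounds are known to be problematic even in linear regression [9]. We are not aware of a lower bound on the LQR gradient gap that holds for every family of systems.

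*The main contribution of this paper is such a lower bound, together with an upper bound of the same order.* Under the conditions listed in the abstract, our results are the following.

1. For large $J$, the largest gap between the $\ell$-th derivatives of the costs, over policies of cost at most $J$, has order $J^{\ell+1}\min\{1,\eta+\varepsilon J\}$ (Theorem 1). No valid measure of the gradient gap, including those of [4]–[6], can have a smaller supremum on this set.
2. The assumption of [1], with one constant on the whole common stabilizing set, holds exactly when $\varepsilon=\eta=0$. For $V$ realizations, adding a relative term with coefficient below $1/(V-1)$ still forces $\varepsilon=0$, and this threshold is exact (Corollaries 1 and 2).
3. The Moreau Envelopes obey the same gradient law when the regularization parameter is at least a constant times $J^3$. Up to a constant factor, this is the regime of [1] (Corollary 3).
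4. In that regime, with exact inner solutions, arbitrarily long local runs stabilize all realizations if $\varepsilon J$ is small. A two-state example shows that this can fail once $\varepsilon J$ exceeds a constant (Proposition 1).

These results concern heterogeneity and local stability. They are not iteration lower bounds, and they do not show that MEMLQR diverges. Our constants come from compactness and are not explicit.

Section II sets up the problem. Section III proves the bounds and their consequences. Section IV gives examples, and Section V concludes.

**Notation:** Matrices carry the Frobenius norm and inner product, and higher derivatives carry the induced multilinear norm. We write $\|x\|_S^2=x^*Sx$. A matrix or polynomial is Schur if its eigenvalues or roots lie in the open unit disc. The letters $c,c'$ denote positive constants that may change between uses, and $\asymp$ denotes equality up to such constants.

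## II. Problem Formulation

### A. Preliminaries

Consider $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$, $u_t=-Kx_t\in\mathbb R^m$, and $W=\mathbb E[x_0x_0^\top]$. We call $Z=(A,B)$ a *plant* and $\theta=(Z,W)$ a *realization*. With $F=A-BK$ and $S=Q+K^\top RK$, the cost is

$$C_\theta(K)=\sum_{j\ge0}\operatorname{tr}\big(SF^jW(F^j)^\top\big).\tag{1}$$

For $Q,R,W\succ0$, it is finite exactly on the set $\mathcal K_\theta$ of policies for which $F$ is Schur. It is lower semicontinuous in $(\theta,K)$, and it does not change when $Z$ is replaced by $-Z$. The set $\mathcal K_\theta$ is open and connected [10]. We use two further classical tools.

*Simplex coordinates (Fam and Meditch [11]).* Every real monic polynomial of degree $d$ has a unique representation

$$p(z)=\sum_{j=0}^d h_j(z-1)^j(z+1)^{d-j},\qquad \sum_j h_j=1.\tag{2}$$

Thus $p(z)=(z+1)^d\,h(s)$, where $h(s)=\sum_jh_js^j$ and $s=(z-1)/(z+1)$. The unit disc corresponds to $\operatorname{Re}s<0$. Schur polynomials have all $h_j>0$, and their closed convex hull is the simplex $\{h\ge0\}$. Hence an affine bijection of the set of Schur polynomials permutes the coordinates $h_j$. For a characteristic polynomial, replacing $F$ by $-F$ reverses their order.

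*Single-input slices (Heymann [12]).* If $Z$ is controllable, then $(F_0,g)=(A-BK_0,Bb)$ is controllable for some $K_0$ and $b\in\mathbb R^m$. This is a polynomial condition, so it holds for an open dense set of $(K_0,b)$. We then call $\{K_0+bk^\top:k\in\mathbb R^n\}$ an *admissible slice*. On it, the closed-loop characteristic polynomial is

$$\chi_k(z)=\det(zI-F_0)+k^\top\operatorname{adj}(zI-F_0)\,g,\tag{3}$$

and $k\mapsto\chi_k$ is an affine bijection onto the monic polynomials of degree $n$. This map determines $(zI-F_0)^{-1}g$, hence all vectors $F_0^jg$, and hence $(F_0,g)$.

### B. Heterogeneity in Moreau Envelope Meta-Policy Estimation

A *family* $\mathcal F$ is a nonempty compact set of realizations. Define

$$\mathcal K=\bigcap_{\theta\in\mathcal F}\mathcal K_\theta,\qquad \mathcal G(J)=\{K: C_\theta(K)\le J\ \text{ for all }\theta\in\mathcal F\}.$$

For a list of $V\ge2$ realizations with costs $C_i$ and mean cost $\bar C$, consider the condition

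$$\frac1V\sum_{i=1}^V\|\nabla C_i(K)-\nabla\bar C(K)\|^2\le\sigma^2+\rho\,\|\nabla\bar C(K)\|^2.\tag{4}$$

The bounded heterogeneity assumption of [1] is (4) on $\mathcal K$ with $\rho=0$. Allowing $\rho>0$ is the usual relaxation in federated optimization [13].

**Remark 1.** In [1], the constant $\sigma$ is introduced after the policy. If it may depend on the policy, the condition is empty. The convergence theorem of [1] uses a single constant, and we read the assumption in that way. We center the gradients at their mean, as in [3].

The Moreau Envelope of a cost is

$$M_\theta(K)=\min_Y\Big\{C_\theta(Y)+\frac\lambda2\|Y-K\|^2\Big\}.$$

If $\hat K_\theta$ is a minimizer, an exact local step of MEMLQR is $K\mapsto K-\alpha\lambda(K-\hat K_\theta)$.

We measure the spread of a family by

$$\varepsilon=\max_{\theta,\theta'\in\mathcal F}\min_{\pm}\|Z\pm Z'\|,\qquad \eta=\max_{\theta,\theta'\in\mathcal F}\|W-W'\|,\qquad \Delta(J)=\min\{1,\eta+\varepsilon J\}.$$

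The quantity to be determined is

$$H_\ell(J)=\sup_{K\in\mathcal G(J)}\ \sup_{\theta,\theta'\in\mathcal F}\|D^\ell C_\theta(K)-D^\ell C_{\theta'}(K)\|,\qquad \ell=0,1,2,\dots$$

## III. Heterogeneity Analysis

The idea of the lower bound is as follows. Along a suitable line through the stability boundary, each cost has a simple pole. A change of plant moves the pole, and a change of $W$ alters its residue. We show that finitely many lines detect every small change and that the two effects cannot cancel.

**Assumption 1 (Nondegenerate realizations).** The matrices $Q\succ0$ and $R\succ0$ are fixed. All families lie in a fixed compact set $\Theta$ of realizations with $(A,B)$ controllable and $W\succ0$.

**Assumption 2 (Common policy of bounded cost).** For a fixed $J_0$, every family considered has $\mathcal G(J_0)\ne\emptyset$.

Controllability, $W\succ0$, and a common stabilizer are also assumed in [1]. That paper allows $Q\succeq0$ in its formulation, but its smoothness constants involve $1/\sigma_{\min}(Q)$.

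Our first lemma is a complex version of the standard Lyapunov perturbation argument (cf. [2], [8]). It will give the upper bound.

**Lemma 1 (Perturbation bounds).** *There is $c_0\in(0,1]$ with the following property. Let $\theta\in\Theta$, $J\ge1$, and $C_\theta(K)\le J$. Suppose*

$$\|Z'-Z\|\le c_0/J,\qquad \|K'-K\|\le c_0/J,\qquad \|W'-W\|\le c_0.$$

*Then $A'-B'K'$ is Schur, and at $(Z',W',K')$,*

$$\|D_K^\ell C\|+\|D_WD_K^\ell C\|\le cJ^{\ell+1},\qquad \|D_ZD_K^\ell C\|\le cJ^{\ell+2}.\tag{5}$$

*Here $c$ depends only on $\Theta,Q,R,\ell$.*

*Proof.* Choose $q>0$ with $Q\succeq qI$ and $R\succeq qI$, so that $S\succeq q(I+K^\top K)$. Let $P=S+F^\top PF$ and $p=\lambda_{\max}(P)$. Since $C_\theta(K)=\operatorname{tr}(PW)$, we have $q\le p\le cJ$.

Allow complex perturbations of twice the stated sizes. Write $F'=F+\Gamma$, where

$$\Gamma=(A'-A)-(B'-B)K-B'(K'-K).$$

For small $c_0$, every $x\in\mathbb C^n$ satisfies $\|\Gamma x\|\le\frac{\sqrt q}{5p}\|x\|_S$. Also,

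$$\|PFx\|\le\sqrt p\,\|Fx\|_P\le\sqrt p\,\|x\|_P\le p\,\|x\|_S/\sqrt q.$$

Therefore

$$\|F'x\|_P^2\le\|x\|_P^2-\Big(1-\frac25-\frac1{25}\Big)\|x\|_S^2.$$

It follows that $F'$ is Schur and that $\sum_j\|(F')^jx\|_S^2\le2p\|x\|^2$.

Moreover, $|y^\top(Q+K'^\top RK')y'|\le c\|y\|_S\|y'\|_S$ for all $y,y'$. Thus the series (1) is holomorphic and bounded by $cJ$ on this complex neighborhood. Cauchy's estimates give (5). ∎

We now turn to the stability boundary. A policy $K_*$ is *regular* for a plant if $F$ has spectral radius one and its eigenvalues on the unit circle are either one simple real eigenvalue $\mu$ or one simple nonreal pair $\mu,\bar\mu$. We use the same word for the characteristic polynomial. Near such a point, $\phi(Z,K)=1-|\mu|^2$ is analytic, and stability is equivalent to $\phi>0$.

For a controllable plant, $\nabla_K\phi\ne0$. Indeed, $d\mu=-w^\top B\,(dK)\,v$, where $w$ and $v$ are left and right eigenvectors with $w^\top v=1$. Controllability gives $w^\top B\neq0$. If $\mu$ is nonreal, the real and imaginary parts of $v$ are independent, so $(dK)v$ ranges over $\mathbb C^m$.

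A *probe* is a pair $(K_*,E)$ with $K_*$ regular, $\|E\|=1$, and $\partial_E\phi>0$. The next lemma produces probes from the shape of the stabilizing set alone.

**Lemma 2 (Boundary policies with an inner half-space).** *Let the plant be controllable, $K_*\notin\mathcal K_\theta$, and $\|E\|=1$. Suppose that, whenever $\langle E',E\rangle>0$, we have $K_*+tE'\in\mathcal K_\theta$ for all small $t>0$. Then $K_*$ is regular, and $\nabla_K\phi$ is a positive multiple of $E$.*

*Proof.* By continuity, $F=A-BK_*$ has spectral radius one. Its eigenvalues on the circle have geometric multiplicity one. Otherwise such an eigenvalue would survive every rank-one perturbation, whereas some rank-one $E'$ has $\langle E',E\rangle>0$.

In a suitable real basis, $F=\operatorname{diag}(F_u,F_s)$, where the $d\times d$ block $F_u$ carries the eigenvalues on the circle. Let $B_u$ be the corresponding block of $B$. The pair $(F_u,B_u)$ is controllable and $F_u$ is cyclic, so $(F_u,B_ub)$ is controllable for generic $b$.

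For $K$ near $K_*$, let $p_K$ be the monic factor of the characteristic polynomial that continues $\det(zI-F_u)$. It depends analytically on $K$. For $K=K_*+b(k^\top,0)$, the closed loop is block triangular, so $p_K=\det(zI-F_u+B_ubk^\top)$. Hence $K\mapsto p_K$ is a submersion at $K_*$.

Write $p_K$ in the coordinates (2). If $h_j$ vanishes at $K_*$, its gradient is nonzero and has nonnegative inner product with every direction in the half-space. It is therefore a positive multiple of $E$. For $d\ge2$, distinct coordinates have independent gradients, so at most one coordinate vanishes.

On the other hand, all roots of $p_{K_*}$ lie on the circle, so $h(s)$ is an even or an odd polynomial. Thus either $d=1$, or $d=2$ and $h=h_0+h_2s^2$ with $h_0,h_2>0$. In both cases $K_*$ is regular. The same half-space argument applies to $\phi$. ∎

In particular, realizations with the same stabilizing set have the same probes. We next describe the cost along a probe.

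**Lemma 3 (Pole expansion).** *Let $(K_*,E)$ be a probe for $\bar\theta$. For $\theta$ near $\bar\theta$ and $t$ near zero, there are analytic functions $\tau(Z)$, $r(\theta)>0$, and $\xi(\theta,t)$ with $\tau(\bar Z)=0$ and the following properties. The policy $K_*+tE$ is stabilizing exactly when $t>\tau(Z)$, and then*

$$C_\theta(K_*+tE)=\frac{r(\theta)}{t-\tau(Z)}+\xi(\theta,t).\tag{6}$$

*The residue $r$ is linear in $W$. If $\mu=1$, then for the plant $\bar Z$ it is a positive multiple of $w^\top Ww$, and*

$$r=\frac{a}{4^n\,h_1\,\partial_Eh_0},\qquad a=\big\|S^{1/2}\operatorname{adj}(I-F)W^{1/2}\big\|^2.\tag{7}$$

*Here $h$ denotes the coordinates (2) of the closed-loop characteristic polynomial $\chi$, and all quantities are evaluated at $K_*$.*

*Proof.* Let $\Pi$ be the eigenprojection of $\mu$. In (1), split $F^j$ into $\mu^j\Pi$, its conjugate if $\mu$ is nonreal, and the strictly stable part. Summing the geometric series gives

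$$C_\theta(K)=\frac{\gamma(\theta,K)}{\phi(Z,K)}+\text{an analytic function},\qquad \gamma=\nu\,\|S^{1/2}\Pi W^{1/2}\|^2>0.\tag{8}$$

Here $\nu=1$ for real $\mu$ and $\nu=2$ otherwise. The remaining terms are analytic because they either contain the stable part or have denominator $1-\mu^2$ or $1-\bar\mu^2$ with $\mu$ nonreal.

By the implicit function theorem, $\phi=(t-\tau)\psi$ along the line, with $\psi$ positive and analytic. This gives (6), with $r=\gamma/\partial_E\phi$ evaluated at $t=\tau$.

If $\mu=1$, then $\Pi=vw^\top=\operatorname{adj}(I-F)/\chi'(1)$ and $\partial_E\chi(1)=\frac12\chi'(1)\,\partial_E\phi$. Finally, $\chi(1)=2^nh_0$ identically, and $\chi'(1)=2^{n-1}h_1$ at $K_*$. Substitution gives (7). ∎

The following lemma is the source of the uniform lower bound for nearby realizations.

**Lemma 4 (Finitely many probes detect all small changes).** *Each $\bar\theta\in\Theta$ has probes, indexed by $j=1,\dots,N$, such that the derivative of $Z\mapsto(\tau_j(Z))_j$ at $\bar Z$ is injective, and the linear map $W\mapsto(r_j(\bar Z,W))_j$ is injective on symmetric matrices.*

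*Proof.* By finite dimensionality, it suffices to show in each case that the functionals from all probes have trivial common kernel.

*Residues.* On an admissible slice, choose a regular point $k_*$ with $\mu=1$ and left eigenvector $w_*$. Then $g^\top w_*\ne0$. For $w$ near $w_*$, put

$$k(w)=\frac{(F_0-I)^\top w}{g^\top w}.$$

This point is near $k(w_*)=k_*$, and $w^\top(F_0-gk(w)^\top)=w^\top$. It is therefore regular, with residue a positive multiple of $w^\top Ww$. A quadratic form that vanishes on an open set is zero.

*Poles.* Suppose $(\dot A,\dot B)\ne0$ annihilates every $D\tau$. Equivalently, it annihilates $D_Z\phi$ at every regular policy. Choose an admissible slice on which

$$(\dot F_0,\dot g)=(\dot A-\dot BK_0,\dot Bb)\neq0.$$

By (3), the induced derivative $\dot\chi_k$ is affine in $k$. Through the bijection $k\mapsto\chi_k$, it defines an affine vector field on the monic polynomials. Let $\Psi_t$ be its flow, which is affine, defined for all $t$, and analytic in $t$.

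The field is tangent to the boundary of the Schur set at every regular polynomial. Hence a regular polynomial stays on the boundary for small $|t|$.

For a polynomial $p$ with roots $\mu_1,\dots,\mu_n$, put $\Xi(p)=\prod_{i\le j}(1-\mu_i\mu_j)$. This is a polynomial in the coefficients of $p$. It vanishes on the boundary and nowhere in the Schur set. By analyticity, $\Xi(\Psi_tp)=0$ for all $t$ whenever $p$ is regular. Regular polynomials are dense in the boundary, since we may keep one root or conjugate pair on the circle and move the other roots inward. So the same identity holds for every boundary point $p$.

Consequently, no trajectory contains both a Schur polynomial and a boundary point. Each $\Psi_t$ therefore maps the Schur set onto itself and permutes the coordinates (2). By continuity in $t$, it is the identity.

Thus $\dot\chi_k=0$ for all $k$. By (3), every $F_0^jg$ has zero derivative. This gives $\dot g=0$ and $\dot F_0F_0^jg=0$ for all $j$. Controllability gives $\dot F_0=0$, a contradiction. ∎

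For realizations that are far apart, we use a global counterpart based on the residue formula (7).

**Lemma 5 (Comparable residues).** *Let $\theta,\theta'\in\Theta$ have the same stabilizing set. If $r(\theta')/r(\theta)$ is bounded over all probes, then $Z'=\pm Z$. If the residues agree at all probes, then also $W'=W$.*

*Proof.* Suppose $Z'\ne\pm Z$. Choose a slice that is admissible for both plants and has $(F_0',g')\neq\pm(F_0,g)$. The last condition removes at most two proper affine subspaces from the possible $(K_0,b)$.

The map $\chi_k\mapsto\chi_k'$ is an affine bijection of the Schur set. Hence $h_j'=h_{\pi(j)}$ for a permutation $\pi$ of $\{0,\dots,n\}$.

Call distinct indices $i,j$ *neighbors* if $h(s)=(s^i+s^j)/2$ belongs to the closure of the Schur set. This happens exactly when $1+s^{|i-j|}$ has no root with positive real part, that is, when $|i-j|\le2$. The permutation $\pi$ preserves this relation.

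For $n\ge3$, only $0$ and $n$ have exactly two neighbors, so $\pi(0)\in\{0,n\}$. For $n\le2$, counting shows that $\pi$ maps some element of $\{0,n\}$ into $\{0,n\}$. After changing the signs of the plants if necessary, we may therefore assume $\pi(0)=0$.

We claim that $\pi(1)=1$. This is clear for $n=1$. For $n\ge2$, take the points of the slice where

$$\chi_k=(z-1)(z+\beta)^{n-1},\qquad 0<\beta<1,$$

and a direction $E$ in the slice with $\partial_Eh_0>0$. These are probes for both plants by Lemma 2. Since $h_0'=h_0=0$, both plants have $\mu=1$ there. By (7),

$$\frac{r(\theta')}{r(\theta)}=\frac{a'}{a}\cdot\frac{h_1}{h_{\pi(1)}}.$$

Every closed loop on an admissible slice is cyclic, so $\operatorname{adj}(I-F)\neq0$. Thus $a$ and $a'$ have positive limits as $\beta\uparrow1$. In the same limit, $h_1\to1$ and all other coordinates tend to zero. Boundedness of the ratio proves the claim.

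If $\pi$ fixes $0,\dots,j$ with $1\le j<n$, then it fixes $j+1$, which is the only neighbor of $j-1$ exceeding $j$. So $\pi$ is the identity. By (3), $(F_0',g')=(F_0,g)$, a contradiction. The statement about $W$ now follows from Lemma 4. ∎

The last auxiliary result shows that a displaced pole cannot be hidden by a changed residue.

**Lemma 6 (No cancellation).** *Fix $\ell\ge0$ and $0<r_-\le r_+$. There is $c>0$ such that, for $r,r'\in[r_-,r_+]$, $\tau'\le\tau$, and $u>0$,*

$$\max_{t\in\{\tau+u,\,\tau+2u\}}\left|\frac r{(t-\tau)^{\ell+1}}-\frac{r'}{(t-\tau')^{\ell+1}}\right|\ge\frac c{u^{\ell+1}}\min\Big\{1,\ |r-r'|+\frac{\tau-\tau'}u\Big\}.$$

*Proof.* Translate and rescale so that $\tau=0$ and $u=1$. If the second fraction is less than half the first at $t=1$ or $t=2$, the claim is immediate.

Otherwise all four values lie in $[2^{-\ell-2}r_-,r_+]$, where $f(x)=x^{-1/(\ell+1)}$ is bi-Lipschitz. Applying $f$ turns the fractions into the affine functions $tf(r)$ and $(t-\tau')f(r')$. Their difference has slope $f(r)-f(r')$ and intercept $\tau'f(r')$. In absolute value, each is at most three times the largest absolute difference at $t=1,2$. This proves the claim. ∎

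We can now state the main result.

**Theorem 1 (Exact order of heterogeneity).** *Let Assumptions 1 and 2 hold, and fix $\ell\ge0$. There are $c_1,c_2,J_1>0$, depending only on $\Theta,Q,R,J_0,\ell$, such that every family satisfies*

$$c_1J^{\ell+1}\Delta(J)\le H_\ell(J)\le c_2J^{\ell+1}\Delta(J)\qquad\text{for all }J\ge J_1.\tag{9}$$

*Proof.* *Upper bound.* Take $K\in\mathcal G(J)$ and two members, with signs chosen so that $\|Z-Z'\|\le\varepsilon$. If $\eta+\varepsilon J\le c_0$, integrate (5) along the segment between them. Otherwise $\Delta(J)\ge c_0$, and it suffices to bound each derivative separately by (5).

*Reduction of the lower bound.* The nonempty compact subsets of $\Theta$ form a compact space in the Hausdorff distance. Assumption 2 defines a closed subset of this space, because policies of cost at most $J_0$ are uniformly bounded and the cost is lower semicontinuous. It therefore suffices to fix one family $\bar{\mathcal F}$ and prove the bound, with uniform constants, for all families $\mathcal F$ near it.

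*An estimate along one line.* Suppose $(K_*,E)$ is a probe for some members of $\bar{\mathcal F}$, called active, and $K_*$ stabilizes all the others. The active members form a compact set. By Lemma 3, it has a compact neighborhood $U$ on which (6) holds over a common interval, with $r\in[r_-,r_+]$ and with $\xi$ and $\partial_t^\ell\xi$ bounded. The local expansions agree on overlaps because the cost determines them.

The members of $\bar{\mathcal F}$ outside the interior of $U$ form a compact set stabilized by $K_*$. On some neighborhood $U'$ of this set, the cost and its $\ell$-th derivative along the line are bounded for small $|t|$. Choose $t_1>0$ so that all these statements hold for $|t|\le t_1$.

For $\mathcal F$ close to $\bar{\mathcal F}$, we have $\mathcal F\subset U\cup U'$. Let $\theta_*$ maximize $\tau$ on $\mathcal F\cap U$, with value $\tau_*$. The corresponding maximum for $\bar{\mathcal F}$ is zero, so we may assume $|\tau_*|\le t_1/2$. Put $u=2r_+/J$. For large $J$, the two policies

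$$K_*+(\tau_*+u)E,\qquad K_*+(\tau_*+2u)E\tag{10}$$

belong to $\mathcal G(J)$, since every cost there is at most $J/2+O(1)$. At these policies, (6) gives $|\partial_E^\ell C_{\theta_*}|\ge cJ^{\ell+1}$.

If $\mathcal F\subset U$, apply Lemma 6 to $\theta_*$ and each other member. Writing $\operatorname{osc}$ for the maximum minus the minimum over $\mathcal F$, we obtain

$$H_\ell(J)\ge cJ^{\ell+1}\min\{1,\operatorname{osc}r+J\operatorname{osc}\tau\}-\sup_{|t|\le t_1}\operatorname{osc}\partial_t^\ell\xi.\tag{11}$$

There are three cases.

*Case 1: the members of $\bar{\mathcal F}$ do not all have the same stabilizing set.* Their common set $\mathcal K$ is open, nonempty, and strictly contained in some $\mathcal K_{\theta_1}$. Since $\mathcal K_{\theta_1}$ is connected, it contains a boundary point of $\mathcal K$.

Choose $K_2\in\mathcal K$ close to that point, and let $K_*$ be a nearest point to $K_2$ outside $\mathcal K$. If $K_2$ is close enough, then $K_*\in\mathcal K_{\theta_1}$. The open ball centered at $K_2$ with $K_*$ on its boundary lies in $\mathcal K$. Let $E$ be the unit vector from $K_*$ toward $K_2$. By Lemma 2, $(K_*,E)$ is a probe for every member that $K_*$ does not stabilize.

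Choose $U$ to exclude $\theta_1$. Every nearby family then has a member in $U'$, whose $\ell$-th derivative at (10) is bounded. Comparing it with $\theta_*$ gives $H_\ell(J)\ge cJ^{\ell+1}$ for large $J$.

*Case 2: the stabilizing sets agree, but two residues differ at some probe.* All members are active by Lemma 2. For nearby families, $\operatorname{osc}r$ is bounded below, and the last term of (11) is bounded above. Again $H_\ell(J)\ge cJ^{\ell+1}$ for large $J$.

*Case 3: the stabilizing sets and all residues agree.* By Lemma 5, all members equal a single $\bar\theta$ up to sign. After changing signs, a nearby family lies in a small ball around $\bar\theta$.

Take the probes of Lemma 4. Both $Z\mapsto(\tau_j)_j$ and $\theta\mapsto(\tau_j,r_j)_j$ have injective derivatives, so they are bi-Lipschitz on a small enough ball. Hence

$$\varepsilon\le c\sum_j\operatorname{osc}\tau_j,\qquad \eta\le c\sum_j(\operatorname{osc}r_j+\operatorname{osc}\tau_j).$$

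For $J\ge1$, one of these probes therefore satisfies

$$\operatorname{osc}r_j+J\operatorname{osc}\tau_j\ge c(\eta+\varepsilon J).$$

Since $\xi$ is analytic and the ball is small, the last term of (11) is at most $c'(\eta+\varepsilon)\le c'\Delta(J)$. Thus $H_\ell(J)\ge(cJ^{\ell+1}-c')\Delta(J)$, which proves the lower bound for large $J$. ∎

The first corollary identifies the best constant available to the analysis of [1].

**Corollary 1 (Best heterogeneity constant).** *Under Assumptions 1 and 2, let $\sigma(J)$ be the least $\sigma$ for which $V$ realizations satisfy (4) on $\mathcal G(J)$ with $\rho=0$. For $J\ge J_1$,*

$$\frac{c_1}{\sqrt{2V}}\,J^2\Delta(J)\le\sigma(J)\le c_2J^2\Delta(J).$$

*In particular, a finite constant works on all of $\mathcal K$ if and only if $\varepsilon=\eta=0$.*

*Proof.* The variance of $V$ vectors lies between $1/(2V)$ times their squared diameter and their squared diameter. Apply Theorem 1 with $\ell=1$, and let $J\to\infty$ for the last statement. ∎

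For fixed $V$, keeping $\sigma(J)$ bounded thus requires $\varepsilon=O(J^{-3})$ and $\eta=O(J^{-2})$. A small relative term does not restore a global bound.

**Corollary 2 (Threshold for relative heterogeneity).** *Under Assumptions 1 and 2, suppose (4) holds on $\mathcal K$ with finite $\sigma$ and $0\le\rho<1/(V-1)$. Then $\varepsilon=0$. This conclusion can fail at $\rho=1/(V-1)$.*

*Proof.* If the stabilizing sets differ, take the probe from Case 1. If they agree, take any regular policy with its unit inner normal $E$. In either case, Lemma 2 and (8) give

$$t^2\,\nabla C_i(K_*+tE)\to-r_iE\qquad\text{as }t\downarrow0,$$

where we set $r_i=0$ for members stabilized by $K_*$. Let $\bar r>0$ be the mean of the $r_i$. Passing to the limit in (4) and using the Cauchy–Schwarz inequality gives

$$(r_i-\bar r)^2\le\frac{V-1}V\sum_j(r_j-\bar r)^2\le(V-1)\rho\,\bar r^2.$$

Since $(V-1)\rho<1$, no $r_i$ is zero. This excludes Case 1, so the stabilizing sets agree.

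The same inequality bounds all ratios $r_i/r_j$ uniformly over the regular policies. These ratios do not depend on the probe direction, because the normals are parallel. Lemma 5 gives $\varepsilon=0$. Sharpness is shown in Section IV-A. ∎

Finally, we ask whether the envelope reduces heterogeneity. Lemma 1 and the policies (10), with $\ell=2$, show that the largest Hessian norm on $\mathcal G(J)$ has order $J^3$. The condition $\lambda>2\sqrt2L$ of [1], with $L$ a smoothness constant on this set, therefore requires $\lambda\ge cJ^3$.

**Corollary 3 (Heterogeneity of Moreau Envelopes).** *Under Assumptions 1 and 2, there is $\Lambda$ such that the following holds for large $J$ and all $\lambda\ge\Lambda J^3$. The envelopes are differentiable at every point of $\mathcal G(J)$, and*

$$\sup_{K\in\mathcal G(J)}\ \sup_{\theta,\theta'\in\mathcal F}\|\nabla M_\theta(K)-\nabla M_{\theta'}(K)\|\asymp J^2\Delta(J).$$

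*The constants are uniform in the family and in $\lambda$.*

*Proof.* By Lemma 1, there is $c_3>0$ such that, if $C_\theta(K)\le J$, then $C_\theta\le2J$ and $\|D^2C_\theta\|\le cJ^3$ on the ball of radius $c_3/J$ around $K$. Every inner minimizer satisfies $\frac\lambda2\|\hat K_\theta-K\|^2\le J$.

For large $\Lambda$, the minimizers thus lie in the concentric ball of half the radius, and $\|D^2C_\theta\|\le\lambda/2$ on the full ball. The inner objective is strongly convex there, so its minimizer is unique. The implicit function theorem gives

$$\nabla M_\theta(K)=\lambda(K-\hat K_\theta)=\nabla C_\theta(\hat K_\theta).$$

For $K\in\mathcal G(J)$, put $d=\nabla M_\theta(K)-\nabla M_{\theta'}(K)=\lambda(\hat K_{\theta'}-\hat K_\theta)$. The Hessian bound for $C_{\theta'}$ yields

$$\tfrac12\|d\|\le\|\nabla C_\theta(\hat K_\theta)-\nabla C_{\theta'}(\hat K_\theta)\|\le\tfrac32\|d\|.$$

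Since $\hat K_\theta\in\mathcal G(2J)$, the supremum is at most $2H_1(2J)$.

Conversely, take $Y\in\mathcal G(J/2)$ and set $K=Y+\nabla C_\theta(Y)/\lambda$. By (5), $\|K-Y\|\le c/(\Lambda J)$. For large $\Lambda$, we get $K\in\mathcal G(J)$. Also, $Y$ is a stationary point of the inner objective in the ball around $K$, so $\hat K_\theta=Y$. The supremum is therefore at least $\frac23H_1(J/2)$. Theorem 1 completes the proof. ∎

## IV. Examples

We give two analytic examples. The first shows that Corollary 2 is sharp. The second shows how far the local stability guarantee of [1] extends beyond identical plants.

### A. Scalar realizations

Let $A=0$, $B=b$, and $Q=R=W=1$. Then

$$C_b(k)=\frac{1+k^2}{1-b^2k^2},\qquad C_b'(k)=\frac{2k(1+b^2)}{(1-b^2k^2)^2}.$$

Take $V-1$ copies of $b=1$ and one realization with $0<b<1$. On $\mathcal K=(-1,1)$, we have $C_b'=\vartheta C_1'$ with $0<\vartheta(k)<1$. The left side of (4) is

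$$\frac{V-1}{V^2}(1-\vartheta)^2(C_1')^2\le\frac1{V-1}\Big(\frac{V-1+\vartheta}{V}\,C_1'\Big)^2=\frac{(\bar C')^2}{V-1}.$$

Thus distinct plants satisfy (4) with $\sigma=0$ and $\rho=1/(V-1)$.

### B. Local iterates of MEMLQR

The corollary "Finite cost by local policies" in [1] allows any number of local steps. Its heterogeneity hypothesis always holds after restriction to $\mathcal G(J)$, by Corollary 1. The conclusion need not survive this restriction.

Consider $Q=W=I_2$, $R=1$, and

$$A_\pm=\begin{pmatrix}0&1/2\\0&\mp e\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad 0<e\le\tfrac12.\tag{12}$$

These pairs have $\varepsilon=2e$. They satisfy Assumptions 1 and 2 uniformly in $e$, since $K=0$ stabilizes both plants.

**Proposition 1 (Stability of local iterates).** *Use exact local steps with $0<\alpha\le1/\lambda$ and $\lambda\ge\Lambda J^3$, where $J\geq1$ and $\Lambda$ is a sufficiently large constant.*

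1. *Under Assumption 1, if $\varepsilon J\le c_0$ and $K^0\in\mathcal G(J)$, every local iterate of every member stabilizes the whole family.*
2. *For (12), suppose $e$ is below a fixed constant and $eJ$ is above a fixed constant. Then, from some $K^0\in\mathcal G(J)$, a local iterate of the plant $+$ fails to stabilize the plant $-$ within $\lceil c/(\alpha J^3)\rceil$ steps.*

*Proof.* 1) Suppose $C_\theta(K)\le J$. As in Corollary 3, the inner objective is convex on the segment from $K$ to $\hat K_\theta$, so it is at most $C_\theta(K)$ there. The next iterate lies on this segment. Hence $C_\theta\le J$ along the whole local run, and Lemma 1 shows that each iterate stabilizes every member.

2) The characteristic polynomials are $\chi_\pm(z)=z^2+(k_2\pm e)z+k_1/2$. Use the policy coordinates

$$x=\chi_+(-1),\qquad y=\chi_-(1).$$

Their gradients satisfy $\|\nabla x\|^2=5/4$ and $\langle\nabla x,\nabla y\rangle=-3/4$.

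Near $K=(-2,0)$ and $e=0$, both closed loops have simple eigenvalues near $1$ and $-1$. Expanding (1) as in Lemma 3 gives

$$C_+=\frac{\gamma_1}x+\frac{\gamma_2}{y+2e},\qquad C_-=\frac{\gamma_3}{x+2e}+\frac{\gamma_4}y.$$

The $\gamma_i$ are analytic in $(K,e)$, positive, and bounded by some $\bar\gamma$ on a small neighborhood. Put $u=2\bar\gamma/J$, and start at $x=y=u$. This policy belongs to $\mathcal G(J)$.

On the region $\Omega=\{u/2\le x\le4u,\ |y|\le2u\}$,

$$-\nabla C_+=\frac{\gamma_1}{x^2}\big(\nabla x+o(1)\big),$$

where the error tends to zero uniformly as $e\to0$ and $u/e\to0$.

Suppose an iterate has $u\le x\le3u$ and $0<y\le u$. Its cost $C_+$ is at most $J$. For large $\Lambda$, its inner minimizer is within distance $\sqrt{2J/\lambda}\le u/4$, and so lies in $\Omega$. The step is $-\alpha\nabla C_+(\hat K)$. It increases $x$ by at least $c\alpha/u^2$, and it decreases $y$ by at least half the increase in $x$.

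By induction, $u-y\ge(x-u)/2$. Thus $x<3u$ as long as $y>0$. After at most $\lceil c'u^3/\alpha\rceil$ steps we must have $y=\chi_-(1)\le0$, and then $\chi_-$ is not Schur. ∎

The convergence theorem of [1] additionally limits the product of $\alpha$ and the number of local steps. Proposition 1 concerns the stability corollary, which has no such limit.

## V. Conclusion

For controllable realizations from a compact set, with common positive definite cost matrices, positive definite initial second moments, and a common policy of bounded cost, gradient heterogeneity at large cost level $J$ has order $J^2\min\{1,\eta+\varepsilon J\}$. This order holds for every family, so a sharper estimate of the same supremum can improve only its constant. A global heterogeneity bound covers only identical costs. An analysis of distinct realizations must therefore restrict the policies, allow a relative term with coefficient at least $1/(V-1)$, or avoid the assumption. Explicit constants, realizations that are only stabilizable, and task-dependent cost matrices remain to be studied.
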